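# Supervised Learning: Loss in Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper loss can be learned from data through its link. Nock and Menon (2020) observed that a loss learned on one domain may train a good classifier on another, and left the theory of this *loss transfer* open.

We ask how many domains it takes to learn a loss that transfers, and show that the answer depends on whether the loss has to be convex. Suppose that domains are drawn at random and share an unknown link whose largest and smallest slopes have ratio at most $\kappa$. Each domain has its own dimension, marginal and linear classifier. After $k$ domains, the minimax regret on a new domain is of order $\min\{1,\sqrt\kappa/k\}$ for convex losses: proper canonical losses achieve this rate, and no convex losses do better. For composite square losses, which are not convex, it is of order $1/k$ however large $\kappa$ is. We also determine the minimax regret, up to absolute constants, when $M$ convex losses may be tried on the new domain. The obstruction applies to classification error and to the AUC as well.

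## 1 Introduction

There have long been two ways to train a class probability model $u(\mathbf w^\top\mathbf x)$. The square loss composed with the link $u$ measures the error directly, but can have exponentially many local minima. The canonical, or matching, loss of $u$ is convex (Auer et al., 1996). Both are proper, so both recover Bayes rule when the model is correct, and convexity seems to come for free.

Nock and Menon (2020) brought these two families into the problem of *learning the loss*. They read the SLIsotron of Kakade et al. (2011) as a search among composite square losses, and designed the BregmanTron to search among canonical ones. In their last experiment, a loss learned on one classification task is frozen and then minimised on a second task, with good results. This suggests the following question:

> *How many domains does it take to learn a loss that works on the next one?*

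A loss is an infinite-dimensional object, and a domain may reveal very little of it. The transferred loss will therefore be slightly wrong, and what matters is how its minimiser reacts to the error.

**Our main contribution** is the answer, up to absolute constants, for domains that share a link with slope ratio at most $\kappa\ge10$. The minimax regret after $k\ge1$ domains is as follows, with no dependence on the dimension or the marginals.

| The learner outputs | Order of the regret | Achieved by |
|---|---|---|
| one loss of any kind | $1/k$ | a composite square loss |
| one convex loss | $\min\{1,\sqrt\kappa/k\}$ | a canonical loss |
| $M\le e^{\sqrt\kappa}$ convex losses | $\min\{1,\sqrt\kappa/(k\ln 2M)\}$ | canonical losses |

Each of the two families is thus optimal in its category, and convexity multiplies the number of domains needed by $\sqrt\kappa$. Without a bound on the slope ratio, no finite number of domains suffices for convex losses, whereas $30/\varepsilon$ domains give regret $\varepsilon$ with a composite square loss.

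**Our main technical contribution** is a family of pairs of six-point domains. Each domain is fitted exactly by some canonical loss, yet no convex loss classifies both members of a pair correctly. One link can encode the choice between the two members for about $\sqrt\kappa$ pairs at once. Proofs are in the appendix.

## 2 Definitions and notations

Labels lie in $\{0,1\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

▷ **Domains.** A domain $D$ is a finitely supported distribution on $\mathbb R^d\times\{0,1\}$ whose observations include a constant nonzero coordinate. The dimension and the size of the support are arbitrary. Its Bayes rule is $\eta_D(\mathbf x)\doteq\Pr[y=1\mid\mathbf x]$, and $\|h\|_D^2\doteq\mathbb E_D[h(\mathbf x)^2]$. Its *score space* $Z_D$ is the set of functions $\mathbf x\mapsto\mathbf w^\top\mathbf x$ on the support.

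▷ **Links.** Following Nock and Menon (2020), a link is a continuous function $u:\mathbb R\to[0,1]$ that is $0$ up to some $z_{\min}$, is $1$ from some $z_{\max}$ on, and has slopes in $[n,N]$ in between, where $0<n\le N$. We let $\mathcal U_\kappa$ be the set of links with $N/n\le\kappa$. Their experiments use $\kappa=100$.

▷ **Losses.** A loss $\ell$ consists of partial losses $\ell_0,\ell_1:\mathbb R\to\mathbb R$ and a non-decreasing *read-out* $u:\mathbb R\to[0,1]$ that turns scores into probabilities. It is *convex* if $\ell_0$ and $\ell_1$ are. A link $u$ is the read-out of two proper losses, the *canonical* loss $\ell^{\rm can}_u$ and the *composite square* loss $\ell^{\rm sq}_u$:

$$
\ell^{\rm can}_{u,0}(z)\doteq\int_{-\infty}^z u,\qquad \ell^{\rm can}_{u,1}(z)\doteq\int_z^{\infty}(1-u),\qquad \ell^{\rm sq}_{u,y}(z)\doteq(y-u(z))^2 .
$$

The canonical loss has derivative $u(z)-y$. It is the Bregman loss minimised by the BregmanTron.

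▷ **Training.** To train with $\ell$ on $D$ is to minimise $\mathbb E_D[\ell_y(z(\mathbf x))]$ over $z\in Z_D$. The *regret* is the excess square error of the resulting probabilities:

$$
\operatorname{reg}(\ell,D)\doteq\sup\{\|u\circ z-\eta_D\|_D^2 : z\text{ is a minimiser}\}.
$$

We set it to $1$ if there is no minimiser. This never happens for the two families above (Appendix A).

▷ **Transfer.** An *environment* is a distribution over domains. To avoid questions of measurability, we take its support to be countable. It *shares* $u^*$ if every domain $D$ in its support has $\eta_D=u^*\circ z$ for some $z\in Z_D$.

A learner, possibly randomised, receives $k$ independent *source* domains $D_1,\dots,D_k$ and outputs a list of at most $M$ losses. A *target* $D$ is then drawn independently from the same environment. The *transfer regret* is

$$
\mathbb E\Big[\min_{\ell\in\text{list}}\operatorname{reg}(\ell,D)\Big].
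$$

The case $M=1$ is the protocol of Nock and Menon (2020). Larger $M$ models a user who trains several times and keeps the best result.

## 3 Related work

▷ **Learning the loss on one domain.** The Isotron (Kalai and Sastry, 2009), the SLIsotron and the BregmanTron fit a link together with a classifier. Walder and Nock (2020) give a Bayesian treatment. Lam et al. (2023) give a multiclass one, and cite loss transfer as a motivation. Hu et al. (2025) and Bateni et al. (2026) construct predictors that compete with linear classifiers under all matching losses at once. Those predictors are fitted to the domain on which they are evaluated, so they give no guarantee for a frozen loss on a new domain.

▷ **Limits of convex losses.** Long and Servedio (2010) and Ben-David et al. (2012) show that minimising a convex loss can yield poor linear classifiers. Reid and Williamson (2010) ask whether a best convex proper loss exists, and conjecture that it does not. Gollakota et al. (2023) bound the square error of the canonical minimiser by the optimum times a factor of order $N/n$. In our setting there is a convex loss that is perfect on every domain of the environment, and the difficulty is to identify one.

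▷ **Learning from many tasks.** Environments are due to Baxter (2000). The same model underlies data-driven selection of algorithms (Gupta and Roughgarden, 2017) and of portfolios of algorithms (Balcan et al., 2021), as well as bounds on the number of tasks needed to learn a representation (Aliakbarpour et al., 2024). Bechtle et al. (2019) meta-learn losses empirically, and Streeter (2019) studies the computational cost of tuning a loss. We know of no earlier minimax rate for the transfer of a proper loss, and of no earlier lower bound on the number of domains that covers all convex losses.

## 4 Transferring proper losses

We first analyse canonical losses, then show that no convex losses improve on them, and finally drop convexity. The rate for convex losses is

$$
\Psi(\kappa,k,M)\doteq\min\Big\{1,\ \frac{A}{k+1},\ \frac{A^2}{k+1}\Big\},\qquad A\doteq\frac{\sqrt\kappa}{\ln 2M}. \tag{1}
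$$

▷ **Canonical losses.** An increasing affine change of the score alters neither of the two regrets of a link. We therefore normalise $u\in\mathcal U_\kappa$ so that its inverse $v:[0,1]\to\mathbb R$ has $v(0)=0$ and slopes in $[1,\kappa]$. Let $V_u(p)\doteq\int_0^p v$, which is the negative conditional Bayes risk up to an affine term.

**Lemma 1.** *Let $u,\tilde u\in\mathcal U_\kappa$ be normalised, and let $z,\tilde z$ minimise their canonical losses on any domain $D$. Then*

$$
\|u\circ z-\tilde u\circ\tilde z\|_D^2\le2\,\|V_u-V_{\tilde u}\|_\infty .
$$

(Proof in Appendix B.) The lemma is a quantitative form of the duality between loss minimisation and maximum entropy (Grünwald and Dawid, 2004). It says that the Bayes risk, which is one degree smoother than the link, controls the result of training. For $M=1$ it is then enough to output any link that fits the sources, and finding one is a linear program.

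> **Algorithm 1** (canonical transfer)
>
> **Input:** sources $D_1,\dots,D_k$ and $\kappa$.
>
> [Step 1] Find a piecewise affine $v:[0,1]\to\mathbb R$, with knots at the values of the sources' Bayes rules, and scores $z_i\in Z_{D_i}$, such that:
> - $v(0)=0$ and the slopes of $v$ lie in $[1,\kappa]$;
> - $z_i\ge v\circ\eta_{D_i}$ where $\eta_{D_i}>0$, and $z_i\le v\circ\eta_{D_i}$ where $\eta_{D_i}<1$.
>
> [Step 2] Let $\hat u$ be the link with inverse $v$.
>
> **Output:** $\ell^{\rm can}_{\hat u}$.

**Theorem 1.** *Let $\kappa\ge10$, $k\ge0$ and $M\ge1$. Some learner that outputs at most $M$ canonical losses has transfer regret at most $C\,\Psi(\kappa,k,M)$ on every environment sharing a link in $\mathcal U_\kappa$. For $M=1$, Algorithm 1 is such a learner.*

(Proof in Appendix C.) The dependence on $k$ is parametric although the class of links is not. Covering the class at a single scale would give only $k^{-2/3}$.

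▷ **No convex loss does better.** Fix $\kappa\ge10$ and an integer $J\ge1$, and set

$$
\delta\doteq\frac1{32J},\qquad \gamma\doteq\min\Big\{\frac14,\frac{\delta\sqrt\kappa}{4}\Big\},\qquad \lambda\doteq\frac{\gamma}{(\kappa-5)\delta}. \tag{2}
$$

Divide $[5/8,7/8]$ into $J$ *windows* $[a_g,a_g+8\delta]$, for $g=1,\dots,J$.

**Definition 1.** *For a window $g$ and a sign $\sigma$, the domain $G(g,\sigma)$ is uniform on six points, with the following Bayes rule.*

| | ref | lo | hi | 1 | 2 | 3 |
|---|---|---|---|---|---|---|
| $\sigma=+1$ | $\frac14$ | $\frac{1-\gamma}2$ | $\frac{1+\gamma}2$ | $a_g$ | $a_g+5\delta$ | $a_g+6\delta$ |
| $\sigma=-1$ | $\frac14$ | $\frac{1-\gamma}2$ | $\frac{1+\gamma}2$ | $a_g+2\delta$ | $a_g+3\delta$ | $a_g+8\delta$ |

*Its score space is the hyperplane of $\mathbb R^6$ given by*

$$
z_{\rm hi}-z_{\rm lo}=\sigma\lambda\,(z_1-2z_2+z_3). \tag{3}
$$

The hyperplane contains the constants, and a basis of it provides five features. Points 1, 2 and 3 measure a second difference of the inverse link inside the window. Equation (3) passes that measurement on to two points that Bayes rule puts in opposite classes.

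We say that a loss *separates* $G(g,\sigma)$ if it has a minimiser, and every minimiser scores ref and lo strictly below the other four points. Equivalently, every minimiser can be thresholded to give the Bayes classification.

**Lemma 2.** *(i) For every $\boldsymbol\sigma\in\{-1,1\}^J$, the domains $G(1,\sigma_1),\dots,G(J,\sigma_J)$ share a link $u_{\boldsymbol\sigma}\in\mathcal U_\kappa$. (ii) No convex loss separates both $G(g,+1)$ and $G(g,-1)$.*

(Proof in Appendix D.) In (ii), the loss need not be proper, monotone or differentiable. A learner must in effect know $\sigma_g$ in order to serve window $g$, and $\gamma$ stays constant for $J$ up to order $\sqrt\kappa$.

**Theorem 2.** *Let $\kappa\ge10$, $k\ge0$ and $M\ge1$. Every learner that outputs at most $M$ convex losses has transfer regret at least $c\,\Psi(\kappa,k,M)$ on some environment sharing a link in $\mathcal U_\kappa$. This remains true if the read-outs are refitted on the target.*

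(Proof in Appendix E.) As long as $\ln 2M\le\sqrt\kappa$, the rate depends on $k$ and $M$ only through $(k+1)\ln 2M$. Doubling the number of sources is therefore worth as much as squaring the number of training runs.

The case $k=0$ counts the convex losses that one needs without transfer. For small $\varepsilon$, the shortest list that achieves regret $\varepsilon$ on every domain with a link in $\mathcal U_\kappa$ has length $\exp\Theta(\sqrt{\kappa/\varepsilon})$.

The failure is in the ranking of the observations, so it also shows in the AUC, the measure used by Nock and Menon (2020).

**Corollary 1.** *In the setting of Theorem 2, suppose that $(k+1)\ln 2M\le\sqrt\kappa$. On some environment sharing a link in $\mathcal U_\kappa$, the following holds with probability at least $1/8$. Each loss in the list either has no minimiser on the target, or has one whose AUC is at least $c$ below that of Bayes rule and whose classification error, at every threshold, is at least $c$ above the Bayes error.*

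(Proof in Appendix E.)

▷ **Composite square losses.** For these losses, a small uniform error in the link costs a small regret. This does not yet remove $\kappa$, because the set of all links has no finite uniform cover. We use another property: the positions at which a link may cross given levels, while still fitting a domain, form a convex set.

Let $\Gamma_j\doteq\{i/2^j:0<i<2^j\}$ and $L\doteq\max\{1,\lceil\log_4k\rceil\}$. For $j\le L$, let $K_j(D)$ be the set of vectors $\mathbf t\in\mathbb R^{\Gamma_L}$ for which some $z\in Z_D$ satisfies, for all $q\in\Gamma_j$ and all $\mathbf x$ in the support,

$$
\eta_D(\mathbf x)<q\ \Rightarrow\ z(\mathbf x)\le t_q,\qquad \eta_D(\mathbf x)>q\ \Rightarrow\ z(\mathbf x)\ge t_q. \tag{4}
$$

> **Algorithm 2** (composite transfer)
>
> **Input:** sources $D_1,\dots,D_k$.
>
> [Step 1] Fix disjoint sets $S_1,\dots,S_L\subseteq\{1,\dots,k\}$ with $|S_j|=\lfloor k2^{-j/2}/3\rfloor$.
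>
> [Step 2] Let $\hat{\mathbf t}$ minimise $\|\mathbf t\|_2$ subject to:
> - consecutive coordinates of $\mathbf t$ increase by at least $1$;
> - $\mathbf t\in K_j(D_i)$ for all $j\le L$ and $i\in S_j$.
>
> [Step 3] Let $\hat u$ linearly interpolate the points $(\hat t_q,q)$, together with $(\min\hat{\mathbf t}-1,0)$ and $(\max\hat{\mathbf t}+1,1)$.
>
> **Output:** $\ell^{\rm sq}_{\hat u}$.

Step 2 is a convex quadratic program, and the algorithm has no parameter $\kappa$.

**Theorem 3.** *Let $k\ge1$. Algorithm 2 has transfer regret at most $30/k$ on every environment sharing a continuous non-decreasing $u^*$ with limits $0$ and $1$. Conversely, every learner that outputs one loss, convex or not, has transfer regret at least $c/k$ on some environment sharing a link in $\mathcal U_{10}$.*

(Proof in Appendix F.) The upper bound covers all the classes $\mathcal U_\kappa$ at once, as well as the sigmoid.

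## 5 Discussion

The links $u_{\boldsymbol\sigma}$ of Lemma 2 are all within $1/(4J)$ of each other in the uniform norm. When $J$ is of order $\sqrt\kappa$, the learner thus knows the link up to $O(\kappa^{-1/2})$ before seeing any source. The composite square loss of any one of these links already has regret $O(1/\kappa)$. The $\sqrt\kappa$ sources are spent on details of the link that matter only because training is convex.

Our theorems assume a shared link and sources that are known exactly. These assumptions strengthen the lower bounds, but one may ask whether the gap between the two families depends on them. The next lemma allows arbitrary domains, including plain finite samples.

**Lemma 3.** *Let $\kappa\ge10$ and $k\ge1$, and take any environment. Fix one of the two families, and let $\hat u$ minimise over $\mathcal U_\kappa$, up to $1/k$, the average regret of that family's loss on the sources. Its transfer regret exceeds that of the best fixed link, in the same family, by at most*

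$$
C\sqrt{\sqrt\kappa/k}\quad\text{(canonical)},\qquad C\sqrt{(\ln\kappa)/k}\quad\text{(composite square)}.
$$

(Proof in Appendix G.) For a small constant excess, $O(\ln\kappa)$ domains therefore suffice with composite square losses, while Theorem 2 shows that canonical losses need $\Omega(\sqrt\kappa)$. We do not claim that the dependence on $k$ in Lemma 3 is optimal.

The advantage of composite square losses is statistical. Theorem 3 concerns their global minimisers on the target, and says nothing about the cost of finding them.

## 6 Conclusion

A loss that transfers can be learned at a parametric rate, from a number of domains that depends on neither their dimension nor their marginals. Among convex losses, the canonical ones searched by the BregmanTron are minimax optimal, and the slope ratio $N/n$ sets the number of domains required through its square root. Giving up convexity removes this factor. We leave open whether the factor persists for log-concave marginals, and what replaces it for multiclass losses.

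# Appendix

## A Factsheet

▷ **Existence of minimisers.** Let $\bar z$ be $z$ clipped to $[z_{\min},z_{\max}]$. The composite square risk is a continuous function of $\bar z$. The canonical risk is a continuous function of $\bar z$ plus

$$
o(z)\doteq\mathbb E_D\big[y(z_{\min}-z)_++(1-y)(z-z_{\max})_+\big]\ge0 .
$$

The map $z\mapsto(\bar z,o(z))$ is affine on each of finitely many polyhedra covering $Z_D$, so its image is closed. The same holds for $z\mapsto\bar z$. Since $\bar z$ is bounded, both risks attain their infimum.

▷ **Entropy** (Kolmogorov and Tikhomirov, 1959). For $0<\epsilon\le1$, any set of functions $h$ on $[0,1]$ with $h(0)=h'(0)=0$ and $h'$ 1-Lipschitz contains a uniform $\epsilon$-net of itself of size at most $\exp(C/\sqrt\epsilon)$.

▷ **Occam bound.** Take $\nu$ events and $k\ge1$ independent draws. Let $X$ be the largest probability of an event that contains no draw, or $0$ if there is none. Then $\Pr[X>\epsilon]\le\nu e^{-k\epsilon}$, and integrating gives $\mathbb E X\le(1+\ln\nu)/k$.

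▷ **Chaining** (Dudley, 1967, with symmetrisation). Suppose that a class of $[0,1]$-valued functions has uniform $s$-nets of size at most $e^{Q/s}$ for all $s\in(0,1]$, where $Q\ge1$. The largest deviation between its means and its averages over $k$ independent draws then has expectation at most $C\sqrt{Q/k}$.

▷ **AUC** (Clémençon et al., 2008). Let $\omega_x$ be the masses of the points and $\pi\doteq\Pr[y=1]$. The AUC of Bayes rule exceeds that of a score $z$ by

$$
\frac1{\pi(1-\pi)}\sum_{x,x':\,\eta_x>\eta_{x'}}\omega_x\omega_{x'}(\eta_x-\eta_{x'})\Big(\mathbf 1[z_x<z_{x'}]+\tfrac12\mathbf 1[z_x=z_{x'}]\Big). \tag{5}
$$

## B Proof of Lemma 1

Let $p\doteq u\circ z$ and $\tilde p\doteq\tilde u\circ\tilde z$. First-order optimality gives $\mathbb E_D[p\,\mathbf x]=\mathbb E_D[y\,\mathbf x]=\mathbb E_D[\tilde p\,\mathbf x]$: both predictors match the mean operator. Hence $\tilde p-p$ is orthogonal to $z$ and to $\tilde z$.

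Since $v$ has slopes at least $1$, we have pointwise

$$
V_u(\tilde p)-V_u(p)\ \ge\ v(p)(\tilde p-p)+\tfrac12(\tilde p-p)^2\ \ge\ z(\tilde p-p)+\tfrac12(\tilde p-p)^2 .
$$

For the second inequality, either $z=v(p)$, or $z>v(1)$ and $p=1$, or $z<v(0)$ and $p=0$. Taking expectations gives

$$
\mathbb E_D[V_u(\tilde p)-V_u(p)]\ge\tfrac12\|\tilde p-p\|_D^2 .
$$

By symmetry, $\mathbb E_D[V_{\tilde u}(p)-V_{\tilde u}(\tilde p)]\ge\frac12\|\tilde p-p\|_D^2$. The two left-hand sides sum to at most $2\|V_u-V_{\tilde u}\|_\infty$. ∎

## C Proof of Theorem 1

Write $r(u,D)\doteq\operatorname{reg}(\ell^{\rm can}_u,D)^{1/2}$. Lemma 1 with $\tilde u=u$ shows that all minimisers give the same predictions. If $\eta_D=u\circ z$ with $z\in Z_D$, then $z$ is a minimiser, so $r(u,D)=0$.

Apply the entropy bound to the functions $V_u/\kappa$ with $\epsilon=s^2/(2\kappa)$. Together with Lemma 1, this gives for each $s\in(0,1]$ a set $\mathcal N(s)\subset\mathcal U_\kappa$ with two properties:

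- $1+\ln|\mathcal N(s)|\le H(s)\doteq C_0\sqrt\kappa/s$, for an absolute constant $C_0\ge1$;
- every $u\in\mathcal U_\kappa$ has a *neighbour* $u'\in\mathcal N(s)$ with $|r(u,D)-r(u',D)|\le s$ for all domains $D$.

Let $R\in[0,1]$ be the least value of $r(u,D)$ over the list, where $D$ is the target, and let $P_j\doteq\Pr[R>2^{-j}]$. Then

$$
\mathbb E R^2\le4\sum_{j\ge1}4^{-j}P_j. \tag{6}
$$

### C.1 Two ways to bound $P_j$

The first is an interpolation argument in the style of Anthony and Bartlett (2000). The second is a randomised form of halving (Littlestone, 1988).

**Lemma 4.** *If the list contains the output of Algorithm 1, then $P_j\le4C_0\sqrt\kappa\,2^j/(k+1)$ for all $j\ge1$.*

*Proof.* The claim is trivial for $k=0$, so let $k\ge1$. Step 1 is feasible, as one sees by interpolating the inverse of the normalised shared link. Any solution satisfies $\hat u\circ z_i=\eta_{D_i}$, so $r(\hat u,D_i)=0$ for all $i$.

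Put $s\doteq2^{-j-1}$ and let $u'$ be the neighbour of $\hat u$ in $\mathcal N(s)$. The event $\{D:r(u',D)>s\}$ contains no source, and it contains every $D$ with $r(\hat u,D)>2s$. The Occam bound gives $P_j\le H(s)/k\le2H(s)/(k+1)$. ∎

**Lemma 5.** *For $j\ge1$ and $m\ge2$, the learner can draw $m$ links whose presence in the list ensures $P_j\le2C_0\sqrt\kappa\,2^j/((k+1)\ln m)$.*

*Proof.* Let $F_0\doteq\mathcal N(2^{-j})$ and $F_i\doteq\{u\in F_{i-1}:r(u,D_i)\le2^{-j}\}$. Every $F_i$ contains the neighbour of the shared link. The learner picks $I$ uniformly in $\{0,\dots,k\}$ and draws $m$ links independently and uniformly from $F_I$.

For the analysis, add a further independent domain $D_{k+1}$, and set $\phi_i\doteq|F_{i+1}|/|F_i|$. The pair $(F_i,D)$ has the same law as $(F_i,D_{i+1})$, so

$$
P_j\le\frac1{k+1}\,\mathbb E\sum_{i=0}^k(1-\phi_i)^m .
$$

We claim that $(1-\phi)^m\le2\ln(1/\phi)/\ln m$ for $\phi\in(0,1]$. If $\phi\le m^{-1/2}$, the right-hand side is at least $1$. Otherwise, use $1-\phi\le\ln(1/\phi)$ and

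$$
(1-\phi)^{m-1}\le e^{-(m-1)/\sqrt m}\le1/m,
$$

which follows from $\sqrt m-1/\sqrt m\ge\ln m$. Finally, $\sum_i\ln(1/\phi_i)\le\ln|F_0|\le H(2^{-j})$. ∎

### C.2 Proof of the theorem

Lemma 4 and (6) bound the transfer regret of Algorithm 1 by $16C_0\sqrt\kappa/(k+1)$. Regrets never exceed $1$, so this settles the case $M<16$, in which $A\ge0.9$ and $A$ is of order $\sqrt\kappa$.

For $M\ge16$, let $m\doteq\lfloor\sqrt M/2\rfloor\ge2$. Then $m^2+m+1\le M$ and $\ln2M\le7\ln m$. Let $j_0$ be the largest $j\ge1$ with $H(2^{-j})\le\ln m$, or $0$ if there is none. Since $H(2^{-j_0-1})>\ln m$,

$$
2^{-j_0}\le\min\{1,14C_0A\}. \tag{7}
$$

The list consists of the canonical losses of:

- the link found by Algorithm 1;
- all links in $\mathcal N(2^{-j_0})$ if $j_0\ge1$, of which there are at most $m$;
- the $m$ links of Lemma 5 for each $j=j_0+1,\dots,j_0+m$.

The second item gives $P_j=0$ for $j\le j_0$. Use Lemma 5 for the next $m$ values of $j$ and Lemma 4 for the rest. As $2^{-m}\le1/\ln m$, (6) yields

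$$
\mathbb ER^2\le\frac{C_0\sqrt\kappa\,2^{-j_0}}{k+1}\Big(\frac8{\ln m}+16\cdot2^{-m}\Big)\le168\,C_0\,\frac{A\,2^{-j_0}}{k+1}.
$$

Together with (7) and $R\le1$, this proves the theorem. ∎

## D Proof of Lemma 2

**(i)** Let $v(0)=0$. Give $v$ slope $\kappa$ on $[a_g+5\delta,a_g+6\delta]$ if $\sigma_g=+1$, and on $[a_g+2\delta,a_g+3\delta]$ if $\sigma_g=-1$. Give it slope $1$ elsewhere on $[0,1]$. Let $u_{\boldsymbol\sigma}\in\mathcal U_\kappa$ be the link with inverse $v$.

On $G(g,\sigma_g)$, the scores $z_x\doteq v(\eta_x)$ satisfy

$$
z_{\rm hi}-z_{\rm lo}=\gamma,\qquad z_1-2z_2+z_3=\sigma_g(\kappa-5)\delta .
$$

By the choice of $\lambda$, they satisfy (3), which proves (i).

Outside the interiors of the windows, $v$ does not depend on $\boldsymbol\sigma$. Any two of these links therefore differ by at most $8\delta=1/(4J)$, as stated in Section 5.

**(ii)** From (2) and $\kappa-5\ge\kappa/2$ we get

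$$
\lambda\le\tfrac12,\qquad\lambda\gamma\le\delta/8. \tag{8}
$$

Let $(\beta_1,\beta_2,\beta_3)\doteq(1,-2,1)$ and $(q_1,q_2,q_3)\doteq(a_g+\delta,\,a_g+4\delta,\,a_g+7\delta)$. In $G(g,\sigma)$,

$$
\eta_i=q_i-\sigma\operatorname{sign}(\beta_i)\,\delta,\qquad i=1,2,3. \tag{9}
$$

*Step 1: optimality conditions.* Suppose that a convex loss separates $G(g,\sigma)$, and let $z$ be a minimiser. The partial losses are finite and convex, so some subgradient of the risk at $z$ is orthogonal to the hyperplane (3). In other words, there are $\theta\in\mathbb R$ and subgradients $d^y_x\in\partial\ell_y(z_x)$ such that the affine functions $\Lambda_x(q)\doteq q\,d^1_x+(1-q)\,d^0_x$ satisfy

$$
\Lambda_{\rm ref}(\tfrac14)=0,\quad \Lambda_{\rm lo}(\eta_{\rm lo})=\theta,\quad \Lambda_{\rm hi}(\eta_{\rm hi})=-\theta,\quad \Lambda_i(\eta_i)=\sigma\lambda\beta_i\theta. \tag{10}
$$

Let $\rho_x\doteq d^0_x-d^1_x$, so that $\Lambda_x$ has slope $-\rho_x$. Subgradients are monotone, hence

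$$
z_x<z_{x'}\quad\Rightarrow\quad\Lambda_x\le\Lambda_{x'}\text{ on all of }[0,1]. \tag{11}
$$

This also holds when $x$ and $x'$ belong to different domains trained with the same loss.

*Step 2: a bound on the multiplier.* We show that

$$
\lambda|\beta_i|\theta<\delta\rho_i,\qquad i=1,2,3. \tag{12}
$$

**Case 1: $\theta>0$.** By separation and (11), $\Lambda_{\rm lo}(\eta_{\rm hi})\le\Lambda_{\rm hi}(\eta_{\rm hi})$. This reads $\theta-\gamma\rho_{\rm lo}\le-\theta$, so $\rho_{\rm lo}\ge2\theta/\gamma$.

Likewise $\Lambda_{\rm lo}(0)\le\Lambda_i(0)$. Since $\lambda|\beta_i|\le1$, this gives $\theta+\eta_{\rm lo}\rho_{\rm lo}\le\theta+\eta_i\rho_i$. Using $\eta_{\rm lo}\ge3/8$ and $0<\eta_i\le1$, we obtain $\rho_i\ge3\theta/(4\gamma)$. By (8),

$$
\lambda|\beta_i|\theta\le\frac{\delta\theta}{4\gamma}<\delta\rho_i .
$$

**Case 2: $\theta\le0$.** If $\rho_i>0$, or if $\rho_i=0>\theta$, then (12) is immediate.

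Suppose that $\rho_i<0$. From $\Lambda_i(1/4)\ge\Lambda_{\rm ref}(1/4)=0$ we get

$$
(\eta_i-\tfrac14)\rho_i\ge-|\Lambda_i(\eta_i)|=\lambda|\beta_i|\theta .
$$

As $\delta<\eta_i-1/4$ and $\rho_i<0$, (12) follows.

The remaining possibility is $\rho_i=\theta=0$. Then $\Lambda_i$ vanishes identically, so the number $z_i$ minimises both $\ell_0$ and $\ell_1$. The constant score equal to $z_i$ is then a minimiser, which contradicts separation.

*Step 3: comparing the two domains.* Suppose that the loss separates both domains, and mark their quantities with superscripts $+$ and $-$. In both, $z_{\rm hi}>z_{\rm lo}$, so (3) gives

$$
\sum_i\beta_iz_i^+>0>\sum_i\beta_iz_i^- .
$$

Some $i$ thus has $\beta_i(z_i^+-z_i^-)>0$, and (11) yields

$$
\operatorname{sign}(\beta_i)\big(\Lambda^+_i(q_i)-\Lambda^-_i(q_i)\big)\ge0. \tag{13}
$$

On the other hand, (9) and (10) give

$$
\Lambda_i^\sigma(q_i)=\Lambda_i^\sigma(\eta_i^\sigma)+\rho_i^\sigma(\eta_i^\sigma-q_i)=\sigma\operatorname{sign}(\beta_i)\big(\lambda|\beta_i|\theta^\sigma-\delta\rho_i^\sigma\big).
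$$

The left-hand side of (13) therefore equals $\sum_{\sigma}(\lambda|\beta_i|\theta^\sigma-\delta\rho_i^\sigma)$. This is negative by (12), a contradiction. ∎

## E Proof of Theorem 2 and Corollary 1

*The environments.* Set

$$
B\doteq\lceil8\ln2M\rceil,\qquad T\doteq\min\{k+1,\lceil A\rceil\},\qquad J\doteq BT .
$$

Since $B\le10\ln2M$, (2) gives

$$
\gamma\ge\min\Big\{\frac14,\frac{A}{1280\lceil A\rceil}\Big\}\ge\frac{\min\{1,A\}}{2560}. \tag{14}
$$

Split the windows into $T$ groups of size $B$, and draw $\boldsymbol\sigma$ uniformly from $\{-1,1\}^J$. Each group defines a domain, the direct sum of its $B$ blocks $G(g,\sigma_g)$. This domain is uniform on $6B$ points, and its score space is the direct sum of the blocks' hyperplanes. Training on it amounts to training on each block separately.

The environment gives mass $1/(2k+2)$ to each of these $T$ domains. The remaining mass goes to the *trivial* domain, a single point with $\eta=1/2$. By Lemma 2(i), the environment shares $u_{\boldsymbol\sigma}$.

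*A bad event.* A given group is absent from the sources with probability $(1-\frac1{2k+2})^k\ge\frac12$. With probability at least $T/(4(k+1))$, the target therefore comes from a group that no source comes from.

Condition on such a group, on the sources and on the learner's randomness. The list is now fixed, and the $B$ signs of the target are still independent and uniform. By Lemma 2(ii), a given loss in the list separates each block with probability at most $1/2$, independently across blocks. By Hoeffding's inequality, it separates at least $3B/4$ blocks with probability at most $e^{-B/8}\le1/(2M)$.

Let $\mathcal B$ be the event that the target is non-trivial and every loss in the list fails to separate at least $B/4$ of its blocks. A union bound over the list gives

$$
\Pr[\mathcal B]\ge\frac{T}{8(k+1)}. \tag{15}
$$

This is an average over $\boldsymbol\sigma$, so we can fix a $\boldsymbol\sigma$ for which (15) holds.

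*Regret.* On $\mathcal B$, consider a loss in the list. If it has no minimiser, its regret is $1$. Otherwise, it has a minimiser $z$ for which each of at least $B/4$ blocks contains an *inverted pair* $(x,x')$, meaning

$$
\eta_x\ge\tfrac{1+\gamma}2,\qquad\eta_{x'}\le\tfrac{1-\gamma}2,\qquad z_x\le z_{x'} .
$$

Any non-decreasing read-out, even one chosen with knowledge of the target, predicts no more at $x$ than at $x'$. Its squared errors at these two points then sum to at least $\gamma^2/2$. The regret is thus at least

$$
\frac B4\cdot\frac1{6B}\cdot\frac{\gamma^2}2=\frac{\gamma^2}{48}.
$$

By (14) and (15), the transfer regret is at least

$$
\frac{T\gamma^2}{384(k+1)}\ \ge\ c\,\min\{1,A\}^2\,\min\Big\{1,\frac{\lceil A\rceil}{k+1}\Big\}\ \ge\ c\,\Psi(\kappa,k,M).
$$

This proves Theorem 2.

*Classification and ranking.* Under the hypothesis of Corollary 1, $A\ge k+1$. Hence $T=k+1$, $\Pr[\mathcal B]\ge1/8$ and $\gamma\ge1/2560$.

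Any threshold disagrees with the Bayes classification on at least one point of each inverted pair, and that point has $|2\eta-1|\ge\gamma$. The excess classification error is therefore at least $\gamma/24$.

For the AUC, take $h\ge B/4$ inverted pairs $(x_i,x_i')$ from distinct blocks, ordered so that $z_{x_i}$ is non-decreasing in $i$. Then $(x_i,x'_j)$ is inverted whenever $i\le j$, which gives at least $B^2/32$ inverted pairs. By (5), the AUC falls short by at least

$$
4\cdot\frac{B^2}{32}\cdot\frac1{36B^2}\cdot\frac\gamma2=\frac{\gamma}{576}.\qquad∎
$$

## F Proof of Theorem 3

### F.1 The upper bound

The sets $S_j$ exist because $\sum_{j\ge1}2^{-j/2}<3$. Each $K_j(D)$ is the projection of a polyhedron, so it is closed and convex. Membership in it depends only on the $2^j-1$ coordinates indexed by $\Gamma_j$.

Choose $t^*_q$ with $u^*(t_q^*)=q$ for each $q\in\Gamma_L$. These numbers increase strictly with $q$. They satisfy (4), with the true scores, for every domain in the environment and every $j$. Multiplying $\mathbf t^*$ and the scores by a large constant preserves (4) and meets the spacing constraint. Hence Step 2 is feasible, and so are all the programs below.

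The next lemma is the support-constraint argument of scenario optimisation (Calafiore and Campi, 2005), in the form given by Schildbach et al. (2013) for constraints that involve few coordinates. We include a proof.

**Lemma 6.** *For $j\le L$, the target satisfies $\Pr[\hat{\mathbf t}\notin K_j(D)]\le2^j/(|S_j|+1)$.*

*Proof.* Condition on the sources outside $S_j$. Their constraints and the spacing constraint define a closed convex set $F$. The sources in $S_j$ and the target give $|S_j|+1$ independent and identically distributed sets $K^i$ of the form $K_j(\cdot)$.

Let $\bar{\mathbf t}$ be the point of least norm in $F\cap\bigcap_iK^i$, and let $\mathbf t^i$ be the point of least norm when $K^i$ is omitted. Call $i$ *essential* if $\mathbf t^i\notin K^i$. Points of least norm are unique, so an essential $i$ has $\|\mathbf t^i\|_2<\|\bar{\mathbf t}\|_2$.

Suppose that $2^j+1$ indices are essential, and project their points $\mathbf t^i$ onto the $2^j-1$ coordinates in $\Gamma_j$. By Radon's theorem, there are disjoint sets $I,I'$ of essential indices, and points

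$$
\mathbf t\in\operatorname{conv}\{\mathbf t^i:i\in I\},\qquad\mathbf t'\in\operatorname{conv}\{\mathbf t^i:i\in I'\},
$$

that have the same projection. By convexity, $\mathbf t$ lies in $F$ and in every $K^i$ with $i\notin I$. For $i\in I$ we have $\mathbf t'\in K^i$, and so $\mathbf t\in K^i$ as well. Thus $\mathbf t$ satisfies all the constraints and has smaller norm than $\bar{\mathbf t}$, a contradiction.

At most $2^j$ indices are therefore essential. The event $\hat{\mathbf t}\notin K_j(D)$ says that the target's index is essential, and the bound follows by exchangeability. ∎

Suppose that $\hat{\mathbf t}\in K_j(D)$, and take $z$ as in (4). Since $\hat u$ is non-decreasing with $\hat u(\hat t_q)=q$, we have $|\hat u\circ z-\eta_D|\le2^{-j}$ everywhere. The composite square risk of a score $z$ equals $\|\hat u\circ z-\eta_D\|_D^2$ plus a constant. Hence $\operatorname{reg}(\ell^{\rm sq}_{\hat u},D)\le4^{-j}$.

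By Lemma 6, the regret thus exceeds $4^{-j}$ with probability at most $3\cdot2^{3j/2}/k$. Summing over scales,

$$
\mathbb E\operatorname{reg}(\ell^{\rm sq}_{\hat u},D)\le4^{-L}+\sum_{j=1}^L4^{1-j}\,\frac{3\cdot2^{3j/2}}k\le\frac1k\Big(1+\frac{12}{\sqrt2-1}\Big)\le\frac{30}k .
$$

### F.2 The lower bound

Consider two domains, each uniform on three points of the line, with affine scores:

- $D^+$ has points $0,1,3$ and Bayes rule $0.25,\ 0.55,\ 0.65$;
- $D^-$ has points $0,2,3$ and Bayes rule $0.35,\ 0.45,\ 0.75$.

Each is fitted exactly by a link of slope ratio $6$.

Suppose that one non-decreasing read-out has error below $0.05$ at all six points, with scores $b+wx$ on $D^+$ and $b'+w'x$ on $D^-$. The six values of the Bayes rules are $0.1$ apart, so the scores must follow their order:

$$
b<b'<b'+2w'<b+w<b+3w<b'+3w' .
$$

This forces both $0<2w'<w$ and $0<2w<w'$, which is impossible. Every loss therefore has regret at least $0.05^2/3$ on one of the two domains.

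Let the environment give mass $1/(2k+2)$ to $D^\sigma$, for a uniformly random sign $\sigma$, and the rest to the trivial domain. With probability at least $1/2$ all sources are trivial, and the output is then independent of $\sigma$. The transfer regret, averaged over $\sigma$, is at least

$$
\frac12\cdot\frac1{2k+2}\cdot\frac12\cdot\frac{0.05^2}{3}\ \ge\ \frac ck .\qquad∎
$$

## G Proof of Lemma 3

The excess transfer regret is at most $1/k$ plus twice the expected largest deviation between average and expected regrets. By the chaining bound, it suffices to cover the class of functions $D\mapsto\operatorname{reg}(\ell_u,D)$ with $Q=C\sqrt\kappa$ for canonical losses, and with $Q=C\ln\kappa$ for composite square losses.

For canonical losses, the set $\mathcal N(s)$ of Appendix C gives a uniform $2s$-net of this class, of size at most $\exp(C_0\sqrt\kappa/s)$.

For composite square losses, the regret is $\min_{z\in Z_D}\|u\circ z-\eta_D\|_D^2$, which is 2-Lipschitz in $u$ for the uniform norm. A normalised link is non-decreasing and 1-Lipschitz, vanishes at $0$, and equals $1$ from $\kappa$ on. Record the integers $\lfloor u(is)/s\rfloor$ for $1\le i\le\lceil\kappa/s\rceil$. Two links with the same record differ by at most $2s$. Records are non-decreasing sequences, so their number is at most

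$$
\binom{\lceil\kappa/s\rceil+\lfloor1/s\rfloor}{\lfloor1/s\rfloor}\le\big(e(4\kappa+1)\big)^{1/s}.
$$

This gives a uniform $4s$-net of size at most $\exp(C\ln\kappa/s)$, as required. ∎
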